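# A Trichotomy of Neighborhood Optimality for Conjunctive Queries with Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every full conjunctive query can be counted under differential privacy with an error that is optimal, up to a constant ratio, over a neighborhood of constant radius. We ask which queries keep this property under projection, and how much the others lose. For self-join-free queries we prove a syntactic trichotomy: on instances of size $N$, the best radius is a constant, $\Theta(\log N)$, or $\Omega(\sqrt N)$. In the middle class, the best ratio at constant radius is $\Theta(\log^w N)$ for an explicit width $w$ of the query. All our mechanisms run in polynomial time.

## 1 Introduction

Counting the answers of a conjunctive query (CQ) with projection is the task of `COUNT DISTINCT` over a join. For a CQ $q$ and an instance $I$, write $f(I)=|q(I)|$. Each relation is either public or private. Two instances are *neighbors* if they differ by one insertion, deletion, or substitution of a private tuple, and $d(\cdot,\cdot)$ is the resulting distance. A mechanism $\mathcal M$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if the probability of any set of outputs changes by a factor of at most $e^\varepsilon$ between neighbors. Its error is
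$$\mathrm{Err}(\mathcal M,I)=\sqrt{\mathsf E\big[(\mathcal M(I)-f(I))^2\big]}.$$
Throughout, $q$ and $\varepsilon$ are fixed, and hidden constants may depend on both.

### 1.1 Neighborhood Optimality and Projection

We use the optimality notion of Asi and Duchi [1], as formulated by Dong and Yi [6].

**Definition 1.** An $\varepsilon$-DP mechanism $\mathcal M$ is *$(r,c)$-neighborhood optimal at $I$* if for every $\varepsilon$-DP mechanism $\mathcal M'$, some $I'$ with $d(I,I')\le r$ satisfies $\mathrm{Err}(\mathcal M,I)\le c\cdot\mathrm{Err}(\mathcal M',I')$. The pair $(r,c)$ is *achievable at size $N$* if a single mechanism has this property at all instances with at most $N$ tuples.

Let $r^*_c(N)$ be the least achievable radius for ratio $c$, and $c^*_r(N)$ the infimum of the achievable ratios for radius $r$.

Dong and Yi prove that every full CQ achieves $(O(1),O(1))$. For projections they state a negative result [6, Theorem 6.4]: the query
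$$q_0=\pi_{x_1}\big(R_1(x_1,x_2)\Join R_2(x_2)\big),$$
with only $R_1$ private, requires $cr^2\ge N$. This statement needs a correction. Its proof treats the count as constant near $R_1=[N/r]\times[r]$, $R_2=[r]$, but a tuple with a new $x_1$-value raises the count. In fact the local sensitivity is exactly $1$ whenever $R_2\neq\emptyset$. So Laplace noise achieves $(1,O(1))$, by Lemma 2.2 below.

Projection can nevertheless be costly. We will see that $q_0$ needs radius $\Theta(\log N)$ if both relations are private, and $\Omega(\sqrt N)$ if only $R_2$ is. We therefore ask what feature of a query determines its radius.

### 1.2 A Trichotomy

Let $q=\pi_{\mathbf o}(R_1(\mathbf x_1)\Join\cdots\Join R_n(\mathbf x_n))$. Let $P\subseteq[n]$ be the set of private atoms, with $n_P=|P|\ge1$. Two variables are *adjacent* if they share an atom.

For $E\subseteq P$, put $\mathbf x_E=\bigcup_{i\in E}\mathbf x_i$. A variable is *live* for $E$ if a path avoiding $\mathbf x_E$, possibly of length zero, joins it to an output variable. An atom is live if it contains a live variable. The *interface* $\partial E$ consists of the variables of $\mathbf x_E$ that are output variables or are adjacent to a live variable.

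**Definition 2.** A set $E\subseteq P$ is *exposed* if

- **(E1)** some private atom has all its variables in $\mathbf x_E\cap\mathbf o$, or
- **(E2)** some variable of $\mathbf x_E\cap\mathbf o$ occurs in no public atom and in no live atom.

Otherwise $E$ is *hidden*. The *hidden width* $w=w(q)$ is the largest size of a hidden set $E$ in which each atom contains a variable of $\partial E$ that occurs in no other atom of $E$.

Under projection, many answers can depend on a small group of tuples without depending on any single one. If the group belongs to an exposed set of atoms, a few changes always reveal this dependence. If the set is hidden, they need not.

**Theorem 1.1.** *Let $q$ be self-join-free and let $c$ be any sufficiently large constant. As $N\to\infty$:*

1. *if $w=0$, then $r^*_c(N)=n_P$;*
2. *if $w\ge1$ and $P$ is exposed, then $r^*_c(N)=\Theta(\log N)$;*
3. *if $w\ge1$ and $P$ is hidden, then $r^*_c(N)=\Omega(\sqrt N)$, and this is tight for some such queries.*

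In the middle class, one may prefer to keep the radius constant and pay in the ratio. The hidden width gives the exact price.

**Theorem 1.2.** *In case 2 of Theorem 1.1, $c^*_r(N)=\Theta(\log^{w}N)$ for every fixed $r\ge n_P$.*

All upper bounds are attained in $\mathrm{poly}(N)$ time. The lower bounds allow biased mechanisms with unlimited running time.

**Example 1.** In a full CQ, every nonempty set satisfies (E1), so $w=0$. Next, count the pairs joined by a $k$-hop path,
$$\pi_{x_0,x_k}\big(R_1(x_0,x_1)\Join\cdots\Join R_k(x_{k-1},x_k)\big),$$
with all relations private. A set is exposed exactly when it contains atom $1$ or atom $k$. The interface of a nonempty hidden set consists of its leftmost and rightmost variables. So the best ratio at radius $k$ is $O(1)$ for $k\le2$, $\Theta(\log N)$ for $k=3$, and $\Theta(\log^2N)$ for all $k\ge4$.

**Example 2.** Every width occurs. With all relations private, $\pi_x(R_0(x,z_1,\dots,z_k)\Join R_1(z_1)\Join\cdots\Join R_k(z_k))$ has $w=k$.

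### 1.3 CQs with Self-joins

The gap between logarithmic and polynomial radius holds for all CQs.

**Theorem 1.3.** *Let $q$ be any CQ and let $c$ be a sufficiently large constant. If $P$ is exposed or $\partial P=\emptyset$, then $r^*_c(N)=O(\log N)$, attained in $\mathrm{poly}(N)$ time. Otherwise $r^*_c(N)=N^{\Omega(1)}$.*

A direct search of a logarithmic neighborhood takes $N^{\Theta(\log N)}$ time. To avoid it, we show that smooth sensitivity, taken with respect to insertions and deletions and truncated below at $1$, is exactly computable in polynomial time for every CQ (Theorem 4.2).

### 1.4 Related Work

The closest work is [6], which treats full CQs using smooth sensitivity [12] and residual sensitivity [5]. It also extends residual sensitivity to projections, without an optimality guarantee. We use its general neighborhood lower bound and its residual queries. We know of no earlier classification of queries by their optimal radius or ratio.

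Distinct counting has been studied under user-level DP [4, 7, 9], with guarantees that hold with a given probability and refer to deletions from the input. Linder et al. [10] prove nearly tight bounds on the deletion radius needed to handle an arbitrary black-box function. These results do not determine the radius of a given CQ under Definition 1.

Section 3 uses a sequence of estimates that interleave on neighboring instances, computed by linear programs. This idea comes from the recursive mechanism [3] and the shifted inverse mechanism [7]. Those sequences are built from deletions. Ours is built from insertions into hidden sets only, which is what gives the exponent $w$.

Lemma 4.1 is related to the AGM bound [2] and to Marx's algorithm [11] for finding a $k$-vertex hypergraph of bounded fractional edge cover number. That algorithm has a factor $k^{O(k)}$, whereas we need $2^{O(k)}$ because $k=\Theta(\log N)$. Our proof uses a multiplicative-weights update.

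## 2 Preliminaries

### 2.1 Conjunctive Queries

Each $\mathbf x_i$ is a nonempty tuple of distinct variables. The query has $v$ variables, which range over a countably infinite domain. An instance is a finite set of *facts*, that is, tuples labeled by their relation. We write $I+t$ and $I-t$ for adding and removing a fact.

For an assignment $h$ of variables, let $h(i)$ be the fact $R_i(h(\mathbf x_i))$, and let $h(E)=\{h(i):i\in E\}$. If $h([n])\subseteq I$, then $h$ is a *witness* in $I$ of the answer $h(\mathbf o)$. Thus $f$ is monotone and $f(I)\le|I|^n$.

An instance is *feasible* if some assignment satisfies all public atoms. Feasibility is public, and on infeasible instances we release the exact answer $0$.

### 2.2 Sensitivity-based DP Mechanisms

For a private fact $t$, let $\mathrm{Piv}(I,t)=q(I+t)\setminus q(I-t)$. The local sensitivity $LS(I)$ is the largest change in $f$ from $I$ to a neighbor. By monotonicity, the effect of a substitution lies between those of a deletion and an insertion, so
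$$LS(I)=\max_t|\mathrm{Piv}(I,t)|.$$
Let $LS^{(k)}(I)=\max_{d(I,J)\le k}LS(J)$, and abbreviate $L(I)=LS^{(n_P-1)}(I)$. Inserting facts one at a time gives
$$f(I\cup A)-f(I)\le n_PL(I)\quad\text{for any set $A$ of at most $n_P$ private facts.}\tag{1}$$

We use two known results.

**Lemma 2.1** ([12]; see [6, Section 2.3]). *Suppose $|g(I)-g(I')|\le S(I)$ and $S(I')\le e^{\varepsilon/10}S(I)$ for all neighbors $I,I'$. Then $g(I)+\frac{10}{\varepsilon}S(I)Z$ is $\varepsilon$-DP, where $Z$ has density proportional to $1/(1+z^4)$, mean $0$ and variance $1$.*

**Lemma 2.2** ([6, Lemma 4.2]). *For any query, instance $I$, radius $r\ge1$ and $\varepsilon$-DP mechanism $\mathcal M'$, some $I'$ with $d(I,I')\le r$ has $\mathrm{Err}(\mathcal M',I')\ge LS^{(r-1)}(I)/(2\sqrt{1+e^\varepsilon})$.*

So error $O(c\cdot LS^{(r-1)}(I))$ suffices for $(r,O(c))$-neighborhood optimality at $I$. Running times refer to computing $g$ and $S$. We fix a rational $\lambda$ with $\max\{1/2,e^{-\varepsilon/20}\}\le\lambda<1$. Then $S(I')\le\lambda^{-2}S(I)$ implies the smoothness condition of Lemma 2.1.

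## 3 Mechanisms with Constant Radius

In this section we achieve error $O(L(I)\log^wN)$. We release an overestimate of $f(I)$ that already counts the answers obtainable by $O(\log N)$ insertions into hidden sets. Lemmas 3.1 and 3.2 hold for all CQs. From Lemma 3.3 to the end of the section, $q$ is self-join-free.

### 3.1 Hidden and Exposed Sets

The empty set is hidden. Also, $\partial E\ne\emptyset$ exactly when some variable of $\mathbf x_E$ is connected to an output variable: the last variable of $\mathbf x_E$ on such a path lies in $\partial E$.

**Lemma 3.1.** *Let $E\subseteq P$.*

*(a) Suppose $h$ and $h_0$ agree on $\partial E$. Define their splice to equal $h$ on live variables and $h_0$ elsewhere. The splice has output $h(\mathbf o)$, maps live atoms as $h$ does, and maps all other atoms as $h_0$ does.*

*(b) Suppose $E$ is hidden and no atom of $E'\subseteq P$ is live for $E$. Then $E'$ is hidden and $\partial E\cap\mathbf x_{E'}\subseteq\partial E'$. Every variable that is live for $E$ or lies in $\partial E\setminus\mathbf x_{E'}$ is live for $E'$. In particular, subsets of hidden sets are hidden.*

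*(c) Every hidden $E$ has a subset $F(E)$ with $|F(E)|\le w$ and $\partial E\subseteq\mathbf x_{F(E)}$.*

*Proof.* (a) Every output variable, and every variable of a live atom, is either live or in $\partial E$.

(b) A path certifying liveness for $E$ consists of live variables, so it avoids $\mathbf x_{E'}$. This gives the claims about live variables and interfaces. Output variables in $\mathbf x_{E'}$ are not live for $E$, so they lie in $\mathbf x_E$. Hence (E1) or (E2) for $E'$ would imply the same condition for $E$.

(c) Take a minimal $F\subseteq E$ with $\partial E\subseteq\mathbf x_F$. By minimality, each atom of $F$ contains a variable of $\partial E$ that occurs in no other atom of $F$. By (b), $F$ is hidden and $\partial E\subseteq\partial F$. So $|F|\le w$. ∎

For an assignment $b$ of $\mathbf x_E$, define, following [6],
$$q_{\bar E}(I,b)=\{h(\mathbf o): h\text{ extends }b,\ h(i)\in I\text{ for all }i\notin E\},\qquad T_{\bar E}(I)=\max_b|q_{\bar E}(I,b)|.$$
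The quantity $T_{\bar E}(I)$ is monotone in $I$ and computable in polynomial time.

**Lemma 3.2.** *If $E$ is exposed, then $T_{\bar E}(I)\le n_PL(I)$. In particular, $L(I)\ge1$ if $P$ is exposed and $I$ is feasible.*

*Proof.* Fix $b$ with $q_{\bar E}(I,b)\ne\emptyset$.

Suppose atom $j$ satisfies (E1). Let $t=b(j)$ and $J=I\cup b(E\setminus\{j\})$, so that $d(I,J)\le n_P-1$. Each member of $q_{\bar E}(I,b)$ is an answer in $J+t$. Since $\mathbf x_j\subseteq\mathbf o$, all its witnesses use $t$. Hence $q_{\bar E}(I,b)\subseteq\mathrm{Piv}(J,t)$.

Suppose variable $y$ satisfies (E2). Fix one assignment $h_0$ contributing to $q_{\bar E}(I,b)$ and a value $*$ not occurring in $I$. For each contributing $h$, splice $h$ with $h_0$ and then reset $y$ to $*$. All live atoms and all public atoms still map into $I$. The remaining atoms map to a set $A$ of at most $n_P$ private facts that does not depend on $h$. This gives $|q_{\bar E}(I,b)|$ distinct answers in $q(I\cup A)\setminus q(I)$, and (1) applies.

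For the last claim, feasibility means $T_{\bar P}(I)\ge1$, and $L(I)$ is an integer. ∎

We now form a version of residual sensitivity that uses only exposed sets. With $\theta=\lambda/(1-\lambda)\ge1$, let
$$\sigma(I)=\sum_{E\text{ exposed}}\theta^{|E|}\,T_{\bar E}(I).$$

**Lemma 3.3.** *We have $\sigma(I)=O(L(I))$, and $\sigma(I')\le\lambda^{-1}\sigma(I)$ for all neighbors $I,I'$.*

*Proof.* The first claim follows from Lemma 3.2. For the second, $I'\subseteq I+t$ for a fact $t$ of some private atom $i$. If $i\in E$, then $T_{\bar E}(I+t)=T_{\bar E}(I)$. Otherwise, separating the assignments with $h(i)=t$ gives
$$T_{\bar E}(I+t)\le T_{\bar E}(I)+T_{\overline{E+i}}(I).$$
By Lemma 3.1(b), $E+i$ is exposed whenever $E$ is. Thus $\sigma(I+t)\le(1+1/\theta)\sigma(I)=\lambda^{-1}\sigma(I)$. ∎

### 3.2 Deriving the Estimates $G_k(\cdot)$

A *candidate* of $I$ is a pair $(h,E)$ such that $E$ is hidden and $h(i)\in I$ for all $i\notin E$. Consider a nonnegative weighting $\varphi$ of finitely many candidates. For $F\subseteq P$ and an assignment $b$ of $\mathbf x_F$, let
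$$\mathrm{load}(F,b)=\max_a\sum\big\{\varphi(h,E):\ h(\mathbf o)=a,\ E\supseteq F,\ h\text{ extends }b\big\}.$$
For an integer $k\ge0$, let $G_k(I)$ be the largest total weight subject to
$$\sum_b\mathrm{load}(F,b)\le k^{|F|}\qquad\text{for all }F\subseteq P\text{ with }|F|\le w,\tag{2}$$
where $0^0=1$. The constraint for $F=\emptyset$ says that each output receives weight at most $1$. The other constraints relax the requirement that at most $k$ facts be inserted into each relation.

Since (E2) fails, every output variable of a candidate $(h,E)$ occurs in an atom outside $E$, so its value occurs in $I$. Merging all values outside $I$ into one therefore preserves candidates and their outputs, and it does not increase the left side of (2). Hence $G_k(I)$ is the value of a linear program of polynomial size. It is monotone in both $k$ and $I$.

We first bound its bias.

**Lemma 3.4.** *For every $k\ge0$, $\ f(I)\le G_k(I)\le f(I)+2^nn_P(k+1)^wL(I)$.*

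*Proof.* For the lower bound, give weight $1$ to $(h,\emptyset)$ for one witness $h$ of each answer.

For the upper bound, outputs in $q(I)$ receive total weight at most $f(I)$. Group the candidates $(h,E)$ by $E$ and by the restriction $b$ of $h$ to $\mathbf x_{F(E)}$. The members of a group agree on $\partial E$. Splicing each with a fixed member $h_0$ shows that all their outputs lie in $q(I\cup h_0(E))$. By (1), at most $n_PL(I)$ of these outputs lie outside $q(I)$. Each receives weight at most $\mathrm{load}(F(E),b)$ from the group. Now sum over $b$ using (2), and then over $E$. ∎

The next lemma shows that the estimates at neighboring instances interleave, up to a loss caused only by exposed sets.

**Lemma 3.5.** *For all neighbors $I,I'$ and $k\ge0$, $\ G_k(I')\le G_{k+1}(I)+2^n(k+1)^w\sigma(I)$.*

*Proof.* By monotonicity we may assume $I'=I+t$, where $t$ is a fact of atom $i$. Take an optimal weighting for $G_k(I')$. Call $(h,E)$ *affected* if $i\notin E$ and $h(i)=t$. Unaffected candidates are candidates of $I$ and keep their weight. Move the weight of each affected $(h,E)$ to $(h,E+i)$ if $E+i$ is hidden, and discard it otherwise.

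We check (2) for $k+1$. If $i\notin F$, no load increases. If $i\in F$, then $\mathrm{load}(F,b)$ increases only when $b(i)=t$, and by at most the old load of $(F-i,\,b|_{\mathbf x_{F-i}})$. Such a $b$ is determined by this restriction. So the new sum is at most $k^{|F|}+k^{|F|-1}\le(k+1)^{|F|}$.

It remains to bound the discarded weight. Group the discarded candidates as in Lemma 3.4, and splice each member of a group with a fixed member $h_0$. Every splice agrees with $h_0$ on $\mathbf x_E$, maps atom $i$ to $t$, and maps all atoms outside $E+i$ into $I$. Since $E+i$ is exposed, the group has at most $T_{\overline{E+i}}(I)\le\sigma(I)$ distinct outputs. Its weight is therefore at most $\sigma(I)\,\mathrm{load}(F(E),b)$, measured in the old weighting. Summing over $b$ and $E$ completes the proof. ∎

### 3.3 The Mechanism

**Theorem 3.6.** *If $w=0$ or $P$ is exposed, then $(n_P,O(\log^wN))$ is achievable at size $N\ge2$ in $\mathrm{poly}(N)$ time.*

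*Proof.* If $w=0$, then $G_k$ does not depend on $k$. By Lemmas 3.3 and 3.5, Lemma 2.1 applies with $g=G_0$ and $S=2^{n+1}\sigma$. The error is $O(L(I))$ by Lemmas 3.3 and 3.4.

Now let $P$ be exposed, and consider feasible instances. Put $\kappa=\lceil n\log_{1/\lambda}N\rceil$, $g_k=\min\{G_k,N^n\}$, and $\tau=2^n(2\kappa)^w\sigma\ge1$. For neighbors $I,I'$ and $0\le k<2\kappa$,
$$g_k(I')\le g_{k+1}(I)+\tau(I),\qquad\tau(I')\le\lambda^{-1}\tau(I)\le2\tau(I).\tag{3}$$
Define
$$W_j=g_{\kappa+j}-g_{\kappa-j},\qquad U=\max_{0\le j\le\kappa}\lambda^jW_j,\qquad S=2U+6\theta\tau.$$
We verify the conditions of Lemma 2.1 for $g=g_\kappa$ and $S$. Applying (3) in both directions gives
$$|g_\kappa(I')-g_\kappa(I)|\le W_1(I)+2\tau(I)\le S(I).$$
In the same way, $W_j(I')\le W_{j+1}(I)+3\tau(I)$ for $j<\kappa$. For $j=\kappa$ we have $\lambda^\kappa W_\kappa(I')\le1\le\tau(I)$. So $U(I')\le\lambda^{-1}U(I)+3\tau(I)$. Since $1+\theta\lambda^{-1}\le\theta\lambda^{-2}$, it follows that $S(I')\le\lambda^{-2}S(I)$. The mechanism is thus $\varepsilon$-DP on instances of every size.

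If $|I|\le N$, then $f(I)\le N^n$. Lemma 3.4 then gives $f(I)\le g_k(I)\le f(I)+O(\kappa^wL(I))$ for all $k\le2\kappa$. Hence the bias, $U(I)$ and $\tau(I)$ are all $O(\kappa^wL(I))$, and Lemma 2.2 finishes the proof. ∎

## 4 Mechanisms with Logarithmic Radius

In this section self-joins are allowed. We use the smooth sensitivity with respect to insertions and deletions,
$$SS_\lambda(I)=\max_J\lambda^{|I\triangle J|}LS(J),$$
where $J$ ranges over instances with the same public part as $I$. The maximum exists because $LS(J)\le(|J|+1)^n$. Neighbors differ in at most two facts, so Lemma 2.1 applies with $g=f$ and $S=\max\{1,SS_\lambda\}$. The difficulty in computing $S$ is to find the facts that the best $J$ deletes.

### 4.1 Fractionally Covered Sets

Let $\mathcal H$ be a family of $m\ge1$ subsets of a finite set $V$. Call $D\subseteq V$ *$\rho$-covered* if there are numbers $x_H\ge0$, indexed by the members $H\subseteq D$ of $\mathcal H$, such that $\sum_Hx_H\le\rho$ and $\sum_{H\ni u}x_H\ge1$ for every $u\in D$.

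**Lemma 4.1.** *Let $k,\rho\ge1$ be integers and $B=(2^km)^\rho$. In time $B\cdot\mathrm{poly}(m,|V|,k,\rho)$, one can list at most $B$ sets that include every nonempty $\rho$-covered set of size at most $k$.*

*Proof.* We build a binary tree that decides the elements of $V$ in a fixed order. Each node carries an integer weight for every $H\in\mathcal H$. At the root all weights are $1$.

At a node deciding $u$, let $p$ be the fraction of the total weight held by sets containing $u$.

- If $p>0$, create a child that includes $u$, reached with probability $p$. Multiply the weights of the sets containing $u$ by $\lceil1/p\rceil$. The total weight at most doubles.
- If $p<1$, create a child that excludes $u$, reached with probability $1-p$. Set the weights of the sets containing $u$ to zero. The total weight is multiplied by $1-p$.

Prune every node that includes more than $k$ elements or is reached from the root with probability below $1/B$. Each level keeps at most $B$ nodes, and their weights are at most $2^km$. This gives the running time. We list the surviving leaves.

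Let $D$ be nonempty and $\rho$-covered, with $|D|\le k$. Its path exists in the unpruned tree, because every $H\subseteq D$ keeps positive weight along it. Let $p_u$ be the value of $p$ when this path decides $u$, and let $Q=\prod_{u\notin D}(1-p_u)$. At the leaf, comparing the weight of a member $H\subseteq D$ with the total weight gives
$$1\le\prod_{u\in H}\frac1{p_u}\le2^kmQ.$$
Therefore
$$\prod_{u\in D}\frac1{p_u}\le\prod_H\Big(\prod_{u\in H}\frac1{p_u}\Big)^{x_H}\le(2^kmQ)^\rho\le BQ.$$
The leaf has probability $Q\prod_{u\in D}p_u\ge1/B$, so its whole path survives. ∎

### 4.2 Computing $SS_\lambda(\cdot)$

**Theorem 4.2.** *For every CQ, $\max\{1,SS_\lambda(I)\}$ can be computed in $\mathrm{poly}(|I|)$ time. It is at most $\max\{1,LS^{(r)}(I)\}$ for some $r=O(\log(|I|+2))$.*

*Proof.* Suppose $SS_\lambda(I)>1$. Let $(J,t)$ maximize $\lambda^{|I\triangle J|}|\mathrm{Piv}(J,t)|$. Write $A=J\setminus I$, $D=I\setminus J$, $X=\mathrm{Piv}(J,t)$, and $\rho=\lceil1/(1-\lambda)\rceil$. The set $X$ does not depend on whether $t\in J$, so $t\notin A\cup D$. By maximality, undoing any one change in $A\cup D$ removes at least $|X|/\rho$ answers from $X$.

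First we bound $A$ and $D$. Choose one witness in $J+t$ for each $a\in X$. Undoing the insertion of $u\in A$ can remove $a$ only if its chosen witness uses $u$. Each witness uses at most $n$ facts, so $|A|\le n\rho$. It follows that $1<\lambda^{|D|}(|I|+n\rho+1)^n$, and hence
$$|D|\le k:=\big\lceil n\log_{1/\lambda}(|I|+n\rho+1)\big\rceil.$$
This proves the second claim. It also shows that, up to renaming values outside $I$, there are only polynomially many choices of $(A,t)$. We try them all.

Next we show that $D$ is $\rho$-covered. Let $K=(I\cup A)-t$. For each $a\in X$, choose a minimal $H_a\subseteq D$ with $a\notin q(K\setminus H_a)$. Undoing the deletion of $u\in D$ can remove $a$ from $X$ only if $u\in H_a$. So every $u\in D$ lies in $H_a$ for at least $|X|/\rho$ answers $a$. Adding weight $\rho/|X|$ to $H_a$ for each $a\in X$ gives the required cover.

We can compute a family $\mathcal H$ containing every $H_a$ without knowing $D$. For each $a\in q(K+t)$, start from $H=\emptyset$. While $|H|<k$ and $a$ has a witness in $K\setminus H$, pick one such witness and branch on which of its private facts to add to $H$. By minimality, $H_a$ is a leaf of this search. Let $\mathcal H$ consist of all leaves. Then $|\mathcal H|\le(|K|+1)^nn^k=\mathrm{poly}(|I|)$.

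Since $2^k=\mathrm{poly}(|I|)$ and $\rho$ is a constant, Lemma 4.1 lists polynomially many sets, among them $D$ if it is nonempty. We evaluate the objective for each listed set and for the empty set. Every value found is at most $SS_\lambda(I)$, and the maximum is found whenever it exceeds $1$. ∎

Combining this with Lemmas 2.2 and 3.2 gives the following.

**Corollary 4.3.** *If $P$ is exposed, then $(O(\log N),O(1))$ is achievable at size $N$ in $\mathrm{poly}(N)$ time.*

**Remark.** The truncation at $1$ cannot be dropped unless $\mathsf P=\mathsf{NP}$. If a Boolean query holds in $I$ and the least number of deletions that falsify it is $j$, then $SS_\lambda(I)=\lambda^{j-1}$. Computing $j$ is NP-hard for the triangle query [8].

## 5 Neighborhood Lower Bounds

We first derive an inequality that any neighborhood optimal mechanism imposes on pairs of instances. We then build a pair from an arbitrary hidden set, and apply it with three choices of parameters.

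### 5.1 A General Lower Bound

Let $\gamma=\sqrt2\,c/\varepsilon$.

**Lemma 5.1.** *If $\mathcal M$ is $(r,c)$-neighborhood optimal at $I$, then $\mathrm{Err}(\mathcal M,I)\le\gamma LS^{(2r)}(I)$. If the same holds at an instance $J$ with the same public part, then*
$$|f(I)-f(J)|\le\gamma\Big(LS^{(2r)}(J)+e^{\varepsilon d(I,J)/2}LS^{(2r)}(I)\Big).\tag{4}$$

*Proof.* Let $\Lambda=LS^{(2r)}(I)$. A shortest path between two instances in the $r$-neighborhood of $I$ stays within distance $2r$ of $I$. So $f$ is $\Lambda$-Lipschitz on that neighborhood. Extend it to all instances with the same public part by
$$g(K)=\inf_{d(I,K')\le r}\big(f(K')+\Lambda\,d(K,K')\big),$$
and set $g=0$ elsewhere. Adding Laplace noise of scale $\Lambda/\varepsilon$ to $g$ gives an $\varepsilon$-DP mechanism with error $\sqrt2\Lambda/\varepsilon$ throughout the neighborhood. This proves the first claim.

By group privacy, $\mathsf E[(\mathcal M(J)-f(I))^2]\le e^{\varepsilon d(I,J)}\mathrm{Err}(\mathcal M,I)^2$. The triangle inequality in $L^2$ now gives (4). ∎

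### 5.2 Hard Instances

For the rest of this section, $q$ is self-join-free. Fix a nonempty hidden set $E$, a set $Y\subseteq\partial E$ of size $m$, and integers $M,C\ge1$. Put $s=2r+2$.

Let $Z_1,\dots,Z_\ell$ be the connected components of the live variables. Each contains an output variable. Let $Y_j$ be the set of variables of $Y$ adjacent to $Z_j$. A *coloring* is a map $\chi:Y\to[C]$, extended by $0$ outside $Y$. For $\alpha\in[M]^\ell$, a coloring $\chi$, and $p\in[s]$, define
$$h_{\alpha,\chi,p}(x)=\begin{cases}(\alpha_j,\chi|_{Y_j})&\text{if }x\in Z_j,\\ \chi(x)&\text{if $x$ is a non-live output variable,}\\(\chi(x),p)&\text{otherwise.}\end{cases}$$
Let $I$ consist of all facts $h_{\alpha,\chi,p}(i)$. Let $J$ be $I$ with the relations of $E$ emptied. An atom meets at most one $Z_j$, so $|I|\le nMsC^m$.

Call $h_{\alpha,\chi,p}(\mathbf o)$ a *standard answer*. It does not depend on $p$. It determines $(\alpha,\chi)$, because each variable of $Y$ is an output variable or lies in some $Y_j$. Hence
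$$f(I)\ge C^mM^\ell,\qquad f(J)=0.$$

**Lemma 5.2.** *There is an $\eta=O((sC^m)^vM^{\ell-1})$, with $\eta=0$ if no private atom is live, such that:*

*(a) $LS^{(2r)}(I)\le\eta$;*

*(b) $LS^{(2r)}(J)\le(2r+1)^mM^\ell+\eta$;*

*(c) $LS^{(2r)}(J)\le M^\ell+\eta$, provided that $|E|=1$, $Y=\{x\}$, and $x$ occurs in every non-live private atom that is connected to an output variable.*

*Proof.* Let $K$ be within distance $2r$ of $I$ or $J$, and let $t$ be a private fact. The set $A=(K\setminus I)+t$ consists of at most $2r+1$ private facts. Call a witness in $K+t$ *regular* if it maps no live atom into $A$.

We first count the irregular witnesses. If an atom maps into $I$, all its variables in $Z_j$ have the same value. So if no atom meeting $Z_j$ maps into $A$, the witness is constant on $Z_j$, with at most $MC^m$ choices. Otherwise, following a shortest path in $Z_j$ to an atom mapped into $A$ shows that every variable of $Z_j$ takes a value occurring in $A$. A non-live variable takes a value occurring in $A$, or one of the at most $sC^m$ values it takes in $I$. An irregular witness has at most $\ell-1$ components of the first kind. So there are $O((sC^m)^vM^{\ell-1})$ irregular witnesses, and none if no private atom is live.

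Next let $h$ be regular, so that it maps all live and all public atoms into $I$. It has a constant value $(\alpha_j,\chi_j)$ on each $Z_j$. Each $x\in Y_j$ shares an atom with $Z_j$, so $h(x)$ carries the color $\chi_j(x)$. In particular, the maps $\chi_j$ agree where they overlap. Since (E2) fails, each non-live output variable occurs in a live or public atom, so it has one of the values it takes in $I$. Therefore $h(\mathbf o)$ is a standard answer, and $h|_Y$ determines its coloring.

It remains to count the answers in $\mathrm{Piv}(K,t)$ that have a regular witness.

(a) Here $K-t$ lacks at most $2r+1<s$ facts of $I$, all private. Since (E1) fails, every non-live private atom has a non-output variable, so each of its facts determines $p$. Thus for some $p$, the assignments $h_{\alpha,\chi,p}$ lose no fact of a non-live atom. If a standard answer is missing from $q(K-t)$, its assignment must then use a missing fact of a live private atom. Such a fact fixes some $\alpha_j$. So at most $sC^mM^{\ell-1}$ standard answers are missing, and none if no private atom is live.

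(b) Each variable of $Y$ occurs in an atom of $E$, whose relation has at most $2r+1$ facts in $K+t$. So at most $(2r+1)^m$ colorings occur.

(c) Every witness of an answer in $\mathrm{Piv}(K,t)$ uses $t$. If the atom of $t$ is live, no such witness is regular. If it is non-live and connected to an output variable, then $t$ fixes $h(x)$, and hence the coloring. Otherwise the atom lies in a connected component of $q$ that has no output variable and does not contain the atom of $E$. This component has $s$ disjoint matches in $J$. One of them survives in $K-t$, so $\mathrm{Piv}(K,t)=\emptyset$. ∎

### 5.3 Lower Bounds for CQs

If $P$ is exposed, then $\ell\ge1$ for every hidden $E$. Indeed, if $\ell=0$, then $\mathbf o\subseteq\mathbf x_E$ and no atom is live, so the condition that exposes $P$ would also expose $E$.

*Proof of Theorem 1.2.* The upper bound is Theorem 3.6. For the lower bound, let $E$ attain the hidden width. Form $Y$ by choosing from each atom of $E$ one interface variable that occurs in no other atom of $E$. Then $m=w$, and each relation of $E$ has at most $sC$ facts in $I$. So $d(I,J)\le nsC$. Take
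$$C=\Big\lfloor\frac{\ln N}{\varepsilon ns}\Big\rfloor,\qquad M=\Big\lfloor\frac N{nsC^w}\Big\rfloor.$$
Then $|I|\le N$ and $e^{\varepsilon d(I,J)/2}\le\sqrt N$. Dividing (4) by $M^\ell$ and using Lemma 5.2(a) and (b), we obtain
$$C^w\le\gamma\Big((2r+1)^w+(1+\sqrt N)\,\eta/M^\ell\Big)=\gamma\big((2r+1)^w+o(1)\big).$$
Hence $c=\Omega(\log^wN)$. ∎

*Proof of Theorem 1.1.* The upper bounds in cases 1 and 2 are Theorem 3.6 and Corollary 4.3. Suppose that $\mathcal M$ achieves $(r,c)$ at size $N$.

*Case 1.* Assume $r<n_P$. Let $I_1$ contain all facts over $[u]$, for a large constant $u$, and let $I_0$ be its public part. An answer needs a fact in each of the $n_P$ private relations, so $f=0$ on the $r$-neighborhood of $I_0$. Comparison with $\mathcal M'\equiv0$ forces $\mathcal M(I_0)=0$ almost surely. By privacy, $\mathcal M(I_1)=0$ almost surely. So $\mathrm{Err}(\mathcal M,I_1)=u^{|\mathbf o|}$.

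On the other hand, any $2r+1$ changes to $I_1$ involve only $O(1)$ values. Every answer they create or destroy contains one of these values, because the facts over the remaining values are untouched. Thus $LS^{(2r)}(I_1)=O(u^{|\mathbf o|-1})$. This contradicts Lemma 5.1 when $u$ is large and $N\ge|I_1|$.

*Case 2.* Since $w\ge1$, Lemma 3.1(b) gives a hidden singleton with nonempty interface. Among these, choose $E$ with the most live variables. Let $Y=\{x\}$ for some $x\in\partial E$.

Suppose that a non-live private atom $j$ is connected to an output variable but omits $x$. By Lemma 3.1(b), $\{j\}$ is hidden and has more live variables than $E$. Its interface is nonempty, which contradicts the choice of $E$. So Lemma 5.2(c) applies.

Take $C=\lceil\gamma\rceil+1$ and $M=\lfloor N/(nsC)\rfloor$. We may assume $M\ge1$, since otherwise $r=\Omega(N)$. As $d(I,J)\le sC$, inequality (4) gives
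$$M^\ell\le(C-\gamma)M^\ell\le2\gamma\,e^{\varepsilon sC/2}\eta\le e^{O(r+1)}M^{\ell-1}.$$
Hence $N\le e^{O(r+1)}$, so $r=\Omega(\log N)$.

*Case 3.* Since $w\ge1$, some private atom is connected to an output variable, so $\partial P\ne\emptyset$. Take $E=P$, $m=1$, $M=1$, and $C=\lfloor N/(ns)\rfloor$. Again we may assume $C\ge1$. No private atom is live, so $\eta=0$, and (4) gives $C\le\gamma(2r+1)$. Thus $N\le ns(\gamma s+1)$, so $r=\Omega(\sqrt N)$. Example 3 shows tightness. ∎

Case 3 uses the argument of [6], which exploits a neighborhood where the count is constant, and shows that their trade-off holds for this whole class.

**Example 3.** Consider $\pi_x(R_0(x)\Join R_1(x,z)\Join R_2(z))$ with only $R_0$ public. It falls under case 3, and we show that radius $O(\sqrt N)$ suffices.

If $|R_0|\le\sqrt N$, release $|R_0|$. Take a new value $*$ and insert $R_1(a,*)$ for each $a\in R_0$ that is not an answer. Inserting $R_2(*)$ then changes the count by exactly our error. So the error is at most $LS^{(|R_0|)}(I)$.

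If $|R_0|>\sqrt N$, some $a\in R_0$ is the first entry of fewer than $\sqrt N$ facts of $R_1$. After deleting those facts, two insertions create the answer $a$. So $LS^{(\lceil\sqrt N\rceil+1)}(I)\ge1$, and noise calibrated as in Theorem 4.2 achieves $(O(\sqrt N),O(1))$.

## 6 CQs with Self-joins

*Proof of Theorem 1.3.* If $P$ is exposed, apply Corollary 4.3. So let $P$ be hidden. All atoms live for $P$ are public. Hence every output variable occurs in a public atom, and every private atom has a non-output variable. Let $X$ be the set of outputs of assignments satisfying all public atoms. This set is finite and public, and it contains $q(I)$.

Suppose $\partial P=\emptyset$. We release $|X|$. By splicing, a single witness makes every member of $X$ an answer. If $X\ne\emptyset$, a witness can be created by $n_P$ insertions. So the error is at most $n_PL(I)$ by (1).

Now suppose $x\in\partial P$, and let $(r,c)$ be achievable at size $N$. Use the domain $[C]\times[s]$, where $C=\lfloor\gamma(2r+1)\rfloor+1$ and $s=v(2r+1)+1$. Each public relation contains all tuples whose entries have the same first coordinate. The private relations contain all tuples in $I$, and are empty in $J$.

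After $2r+1$ deletions from $I$, some $p\in[s]$ is not a second coordinate in any deleted fact. Giving all non-output variables second coordinate $p$ shows that every member of $X$ is still an answer. So $f(I)=|X|>0$ and $LS^{(2r)}(I)=0$.

The variable $x$ is joined by public atoms to an output variable $y$, possibly $y=x$. In any witness, their values have the same first coordinate. After $2r+1$ changes to $J$, there are at most $2r+1$ possibilities for this coordinate, because $x$ occurs in a private atom. By symmetry among the $C$ first coordinates, $LS^{(2r)}(J)\le(2r+1)|X|/C$.

If $|I|\le N$, then (4) gives $C\le\gamma(2r+1)$, a contradiction. Therefore $N<|I|\le n(Cs)^v=O((r+1)^{2v})$. ∎

## 7 Open Problems

We have not determined the growth rate of the radius for each query in case 3. We have also not separated constant from logarithmic radius in the presence of self-joins, where the hidden width is no longer the right criterion. To see this, take
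$$\pi_{x,y,x',y'}\big(R_0(x,y)\Join R_1(x,z)\Join R_0(x',y')\Join R_1(x',z')\Join R_2(x')\big)$$
with only $R_0$ public. This query has $w\ge1$. Let $\Delta$ be the largest out-degree in $R_0$, and let $\Phi=|\pi_{x,y}(R_0(x,y)\Join R_1(x,z))|$. Then $LS^{(k)}\le2\Delta(\Phi+(k+1)\Delta)$. Placing a value of degree $\Delta$ in $R_1$ and toggling it in $R_2$ shows that $LS^{(1)}\ge\Delta\max\{\Phi,\Delta\}$. So smooth sensitivity achieves $(2,O(1))$. It remains open whether constant radius is decidable for CQs with self-joins, and whether such a query can have an unbounded radius that is $o(\log N)$.
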